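\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cake}{\mathcal C}
\newcommand{\hi}{\mathsf H}
\newcommand{\md}{\mathsf M}
\newcommand{\lo}{\mathsf L}

\begin{document}
\title{The Surplus of Truthful Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mossel and Tamuz gave a truthful-in-expectation mechanism under which each of $k$ players with non-atomic measures, not all equal, expects more than $1/k$ of a cake. We study how much more can be guaranteed.

Let $d_{ij}$ be the total variation distance between the measures of players $i$ and $j$. For a continuous convex $g\ge0$ with $g(0)=0$, put $I(g)=g(1)+\int_0^1g(t)t^{-2}\,dt$. When $k\ge3$ and $I(g)\le1/10$ we construct a truthful-in-expectation mechanism whose every outcome is an envy-free partition of the whole cake, giving each player $i$ at least $\frac1k\bigl(1+\frac1{k-1}\sum_jg(d_{ij})\bigr)$. Conversely, on the unit interval this guarantee requires $I(g)\le4$, even if it need only hold in expectation and both envy and waste are allowed.

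In particular, if $k\ge3$ and some partition gives everyone $1/k+\sigma$, then a truthful mechanism always gives everyone $1/k+\sigma/(20k\ln^2(e/\sigma))$, while a surplus of order $\sigma/\ln(e/\sigma)$ cannot be guaranteed. For two players the best guarantee is only quadratic in the distance. For $k\ge3$ the guaranteed values extend to indivisible goods, up to the value of one good.
\end{abstract}

\section{Introduction}
Players who disagree about the values of the parts of a cake can all profit from their disagreement: each of $k$ players can be given a piece that she values at more than $1/k$. We call the excess over $1/k$ her {\em surplus}. When preferences are private, a division procedure has to discover the disagreement without giving anyone a reason to misstate it. This paper asks how much surplus can be promised to every player under that constraint.

\subsection{Background}
A partition is {\em fair} if each player values her piece at $1/k$ or more, and {\em super-fair} if all these inequalities are strict. It is {\em envy-free} if no player prefers another's piece to her own. For non-atomic measures, Dubins and Spanier~\cite{DS} deduced from Lyapunov's convexity theorem~\cite{Lyapunov} that super-fair partitions exist unless all the measures coincide.

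\subsubsection{Truthfulness}
No deterministic mechanism is both truthful and fair, even for two players with piecewise constant densities (Bu, Song and Tao~\cite{BST}). We therefore allow randomization, and ``truthful'' will always mean truthful in expectation.

Mossel and Tamuz~\cite{MT} and Chen et al.~\cite{CLPP} observed that it is truthful to cut the cake into $k$ pieces that everyone values at $1/k$ and to assign them at random. This is envy-free, but yields no surplus. The main theorem of~\cite{MT} provides a truthful mechanism on $[0,1)$ which is always fair, and which gives everyone a positive {\em expected} surplus when the measures are not all equal. It draws a partition into finite unions of intervals from a fixed countably supported distribution, keeps it if it is super-fair, and otherwise reverts to the first mechanism.

That surplus can be arbitrarily small even when the players disagree completely. Indeed, take finitely many partitions that carry all but $\eta$ of the probability, and an interval that none of them cuts. If the players want disjoint parts of this interval, their expected surplus is at most $\eta$, although each could have everything she wants.

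The closest later work is that of Freeman, Witkowski, Vaughan and Pennock~\cite{FWVP}. For finitely many divisible goods they show that competitive scoring rules are truthful, envy-free and responsive to preferences. These rules are averages of two-player exchanges, and we shall see that this limits their guaranteed surplus to the square of the disagreement. Aziz and Ye~\cite{AY} study truthful fair lotteries for piecewise constant densities. Cole, Gkatzelis and Goel~\cite{CGG} truthfully give each player a $1/e$ fraction of her value in the allocation maximizing the product of utilities, but they discard cake and may leave a player with less than $1/k$.

\subsection{Our Results}

\subsubsection{Non-Atomic Measures}
For three or more players, and on any measurable space, we give a truthful mechanism whose {\em every} outcome is envy-free, allocates the whole cake, and is super-fair unless all the measures are equal (Theorem~\ref{thm:main}). Its surplus is nearly linear in the total variation distances between the measures.

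The rate is best possible. Among convex functions $g$ of these distances, the ones that can be guaranteed on the unit interval are described by a bound on
\[
I(g)=g(1)+\int_0^1\frac{g(t)}{t^2}\,dt .
\]
Our sufficient and necessary bounds differ by a factor of $40$, whatever the number $k\ge3$ of players. The necessary bound (Theorem~\ref{thm:limit}) also applies to mechanisms that create envy, waste cake, and meet their guarantee only on average. Ruling out all three therefore costs only a constant factor.

The same test governs the comparison with the largest surplus $\sigma$ that a planner who knows the measures could give to everyone (Corollary~\ref{cor:sigma}). For fixed $k\ge3$, a surplus of order $\sigma/\ln^{1+\epsilon}(e/\sigma)$ can be guaranteed for every $\epsilon>0$, but not for $\epsilon=0$. We do not determine the best dependence on $k$ in this comparison.

The third player is essential. With two players, the best guarantee is quadratic in the distance (Theorem~\ref{thm:two}).

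Our mechanism runs a three-bidder auction at every point of the cake, with payments made in uniform shares of the cake. Several ingredients have precedents. Letting an intermediate bid set the price for others is familiar from McAfee's double auction~\cite{McAfee} and from partnership dissolution~\cite{BD}. The threshold between $\ln^{1+\epsilon}$ and $\ln$ was found by Lu, Teng and Yu~\cite{LTY} for selling to a buyer whose value has unknown scale. Our passage from three players to $k$ follows Shende and Purohit~\cite{SP}, who showed that truthful sums of pairwise exchanges are envy-free. The new ingredient is the auction itself, which is exactly balanced, envy-free and scale invariant, and leaves a nearly linear gain even to the middle bidder.

As in~\cite{MT}, players declare entire measures and the cutting relies on Lyapunov's theorem, so we do not obtain a finite protocol.

\subsubsection{Indivisible Goods}
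For $k\ge3$ players with additive utilities, a standard rounding gives a truthful mechanism that always gives each player the value guaranteed above, less that of one good (Theorem~\ref{thm:discrete}). It is envy-free in expectation. Recent truthful mechanisms for indivisible goods~\cite{BT,BFM,MTW} address different objectives, namely approximate envy-freeness and fractions of the maximin share.

\section{Continuous Truthful Mechanisms}

\subsection{Fractional Divisions and Their Realization}
The cake $\cake$ is a measurable space. Player $i$ has a non-atomic probability measure $\mu_i$ on it, and declares such a measure $\nu_i$. A mechanism maps the declarations to random disjoint measurable sets $C_1,\ldots,C_k$. It is {\em truthful} if declaring $\mu_i$ maximizes $\E[\mu_i(C_i)]$, whatever the others declare. We write
\[
d(\mu,\nu)=\sup_A\,(\mu(A)-\nu(A)),\qquad d_{ij}=d(\nu_i,\nu_j).
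\]

\begin{definition}
A {\em gauge} is a continuous convex function $g:[0,1]\to[0,\infty)$ with $g(0)=0$. An outcome is {\em $g$-fair} if, for all $i$,
\begin{equation}\label{eq:gfair}
\nu_i(C_i)\ge\frac1k+\frac1{k(k-1)}\sum_{j\ne i}g(d_{ij}).
\end{equation}
A mechanism is {\em $g$-fair in expectation} if, for all declarations, this holds with $\E[\nu_i(C_i)]$ on the left.
\end{definition}

For a gauge $g$, both $g(t)$ and $g(t)/t$ are nondecreasing. Hence $I(g)<\infty$ implies that $g(t)/t\to0$ as $t\to0$.

A {\em fractional division} is a tuple of measurable functions $x_1,\ldots,x_k:\cake\to[0,1]$ that sum to one at every point. It suffices to design fractional divisions, by the following lemma.

\begin{lemma}\label{lem:round}
Let $\nu_1,\ldots,\nu_k$ be non-atomic probability measures and $x$ a fractional division. There is a random partition $C_1,\ldots,C_k$ of $\cake$ such that
\begin{enumerate}
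\item[(i)] $\nu_j(C_i)=\int x_i\,d\nu_j$ for all $i,j$, in every outcome;
\item[(ii)] $\E[\mu(C_i)]=\int x_i\,d\mu$ for all $i$ and every probability measure $\mu$.
\end{enumerate}
\end{lemma}

We prove it in Appendix~\ref{app:round}. Part (i) will give fairness in every outcome. Part (ii) controls the utility of a liar, whose true measure the mechanism never sees.

\subsection{Truthful Mechanisms}

\subsubsection{A limit on the surplus}
We begin with the obstruction, which explains the quantity $I(g)$. Let $\cake=[0,1)$, let $\alpha$ and $\beta$ be the uniform probability measures on its left and right halves, and put $\pi_v=v\alpha+(1-v)\beta$ for $v\in[0,1]$. Then $d(\pi_v,\pi_w)=|v-w|$. Our impossibility results use only these measures.

We need the usual envelope property of truthful mechanisms~\cite{Myerson}. Fix the other declarations. The expected value of a truthful player $i$ with measure $\pi_v$ is a maximum of affine functions of $v$ with slopes in $[-1,1]$. The slope $\E[\alpha(C_i)-\beta(C_i)]$ that she obtains by declaring $\pi_v$ is therefore nondecreasing in $v$, and her expected value is an indefinite integral of it.

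\begin{theorem}\label{thm:limit}
Let $k\ge2$ and let $g$ be a gauge. If a truthful mechanism on $[0,1)$, possibly discarding cake, is $g$-fair in expectation, then $I(g)\le4$.
\end{theorem}

\begin{proof}
Let player 1 have the measure $\pi_{1/2+t}$, with $0\le t\le1/2$, and let all the others have $\pi_{1/2}$. Put
\[
Q(t)=\E[\alpha(C_1)-\beta(C_1)],\qquad R(t)=1/k-\E[\pi_{1/2}(C_1)].
\]
The total expected surplus of players $2,\ldots,k$ is at most $R(t)$, so $R\ge0$. The expected surplus of player 1 is $V(t)=tQ(t)-R(t)\ge0$. By the envelope property $V$ is Lipschitz and $V'=Q$ almost everywhere, so $(V(t)/t)'=R(t)/t^2$ almost everywhere. Since $\alpha\le2\pi_{1/2}$ and $R(1/2)\ge0$, we also have $V(1/2)\le1/k$. Integrating from $\epsilon$ to $1/2$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:revenue}
\int_0^{1/2}\frac{R(t)}{t^2}\,dt\le2V(1/2)\le\frac2k .
\end{equation}
So far we have used only truthfulness and that expected surpluses are nonnegative.

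Summing \eqref{eq:gfair} over players $2,\ldots,k$ gives $R(t)\ge g(t)/k$, and hence $\int_0^{1/2}g(t)t^{-2}\,dt\le2$. The same sum at the profile $(\alpha,\beta,\ldots,\beta)$ gives $(k-1)/k+g(1)/k\le1$, so $g(1)\le1$. Thus $I(g)\le2+2g(1)\le4$.
\end{proof}

\subsubsection{Super-fair division among three or more players}
Our main theorem shows that, up to a constant, this is the only obstruction.

\begin{theorem}\label{thm:main}
Let $k\ge3$, let $\cake$ be any measurable space, and let $g$ be a gauge with $I(g)\le1/10$. There is a truthful mechanism for non-atomic measures whose every outcome is a $g$-fair partition of the whole cake, and satisfies
\begin{equation}\label{eq:envy}
\nu_i(C_i)\ge\nu_i(C_j)+\frac{2\,g(d_{ij})}{k(k-1)}\qquad\text{for all }i\ne j.
\end{equation}
Moreover, given the declarations, the values $\nu_i(C_j)$ are not random.
\end{theorem}

Fix such a $g$. For $z\in[0,1]$ define
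\begin{align*}
r(z)&=3g(1)+2\int_0^z\frac{g(t)}{t^2}\,dt, & b(z)&=r(z)+\frac{2g(z)}z,\\
c(z)&=g(z)+(1-z)g'(z), & a(z)&=b(z)-c(z).
\end{align*}
Here $g'$ is the right derivative, $c(1)=g(1)$, and $g(z)/z$ is read as $0$ at $z=0$. The function $b$ is nondecreasing and is the derivative of $zr(z)$. For $z<1$ the number $c(z)$ is the value at $1$ of a tangent to $g$ at $z$, so $c$ is nondecreasing by convexity. We have
\begin{equation}\label{eq:bounds}
0\le c(z)\le g(1),\qquad 3g(1)\le b(z)\le\tfrac12,\qquad 2g(1)\le a(z)\le a(1)\le\tfrac12 .
\end{equation}
The upper bound on $b$ holds because $b(1)=3g(1)+2I(g)\le5I(g)$. For $a(z)\le a(1)$, note that $\int_z^1g(t)t^{-2}\,dt\ge g(z)/z-g(z)$, so that
\[
b(1)-b(z)\ge2(g(1)-g(z))\ge c(1)-c(z).
\]
The other bounds are immediate.

We first describe an auxiliary auction with money. A bidder of value $v$ who receives a quantity $q$ and pays $p$ has utility $vq-p$. Both $q$ and $p$ may be negative.

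\begin{mechanism}\label{mech:auction}
Three bidders submit nonnegative bids. Name them $\hi,\md,\lo$ so that their bids are $h\ge m\ge\ell$, breaking ties by index. Let $z=1-\ell/m$, with $z=1$ if $m=0$. Set
\[
\begin{array}{lll}
q_\hi=a(z), &\qquad& u_\hi=m\,g(z)+(h-m)\,a(z),\\
q_\md=c(z), && u_\md=m\,g(z),\\
q_\lo=-b(z), && u_\lo=m\,z\,r(z).
\end{array}
\]
Bidder $i$, having bid $v_i$, receives the quantity $q_i$ and pays $p_i=v_iq_i-u_i$.
\end{mechanism}

Informally, the low bidder sells at a discount from the middle bid, and the other two split the resulting profit. Indeed, $m-\ell=mz$, so the definition of $b$ gives
\begin{equation}\label{eq:split}
(m-\ell)\,b(z)=u_\lo+2u_\md .
\end{equation}

To state the properties of the auction, let $P(v,w)=v\,g(1-w/v)$ for $v>w\ge0$, and $P(v,w)=0$ for $v\le w$. The function $P(\cdot,w)$ is locally Lipschitz, and
\begin{equation}\label{eq:P}
\frac{\partial P}{\partial v}(v,w)=c(1-w/v)\in[0,g(1)]\qquad\text{for almost every }v>w.
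\end{equation}

\begin{proposition}\label{prop:auction}
Mechanism~\ref{mech:auction} has the following properties.
\begin{enumerate}
\item[(a)] $\sum_iq_i=\sum_ip_i=0$, and $-\frac12\le q_i\le a(1)\le\frac12$.
\item[(b)] There is a function $U(v;w_1,w_2)$, homogeneous of degree one and symmetric in $w_1,w_2$, with $U(v;0,0)=a(1)v$, such that whenever $i$'s opponents bid $w_1,w_2$,
\[
vq_i-p_i\le U(v;w_1,w_2)\qquad\text{for all }v\ge0,
\]
with equality if $v$ is her bid.
\item[(c)] For $i\ne j$, both $u_i$ and $u_i-(v_iq_j-p_j)$ are at least $P(v_i,v_j)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The quantities sum to zero by the definition of $a$, and their bounds follow from \eqref{eq:bounds}. By \eqref{eq:split},
\[
\sum_iv_iq_i=\sum_i(v_i-m)q_i=(h-m)a(z)+(m-\ell)b(z)=\sum_iu_i .
\]

(b) Let $w_1\ge w_2$, and let $z_0=1-w_2/w_1$, with $z_0=1$ if $w_1=0$. If $i$ bids $v$, then $u_i$ equals
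\[
U(v;w_1,w_2)=
\begin{cases}
(w_2-v)\,r(1-v/w_2), & v<w_2,\\
P(v,w_2), & w_2\le v\le w_1,\\
P(w_1,w_2)+(v-w_1)\,a(z_0), & v>w_1,
\end{cases}
\]
however ties are broken. Extend $U$ symmetrically to $w_1<w_2$. It is homogeneous, and locally Lipschitz in $v$. Let $q(v)$ be the quantity that $i$ receives when she bids $v$. By $b=(zr)'$ and \eqref{eq:P}, $\partial U/\partial v=q(v)$ almost everywhere.

The function $q$ is nondecreasing on all of $[0,\infty)$. Indeed, $i$'s rank never falls as $v$ grows. While she is $\lo$, $z$ does not increase, so $-b(z)\le0$ does not decrease. While she is $\md$, $z$ does not decrease, and neither does $c(z)\in[0,g(1)]$. While she is $\hi$, her quantity is the constant $a(z_0)\ge g(1)$. Consequently, for any bid $v_i$ and any $v\ge0$,
\[
U(v;w_1,w_2)\ge U(v_i;w_1,w_2)+(v-v_i)q(v_i)=vq_i-p_i .
\]

(c) By the definition of $P$ and \eqref{eq:P},
\[
P(m,\ell)=u_\md,\qquad P(h,m)\le g(1)(h-m),\qquad P(h,\ell)\le u_\md+g(1)(h-m),
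\]
and $P$ vanishes on the other three ordered pairs. Since every $u_i$ is nonnegative and $a(z)\ge g(1)$, the first claim follows.

For the second, put $e_{ij}=u_i-(v_iq_j-p_j)=u_i-u_j-(v_i-v_j)q_j$. Using \eqref{eq:split} and omitting the argument $z$,
\begin{align*}
e_{\hi\md}&=(h-m)(a-c), & e_{\md\hi}&=0,\\
e_{\md\lo}&=3u_\md, & e_{\lo\md}&=u_\lo-u_\md+(m-\ell)c,\\
e_{\hi\lo}&=3u_\md+(h-m)(a+b), & e_{\lo\hi}&=u_\lo-u_\md+(m-\ell)a .
\end{align*}
By \eqref{eq:bounds}, $a+b\ge a-c\ge g(1)$, which settles the left column. The right column is nonnegative because $u_\lo\ge mz\,g(1)\ge m\,g(z)=u_\md$.
\end{proof}

We now remove the money. A uniform share of the cake has the same value under every probability measure, so it can serve as currency.

\begin{mechanism}\label{mech:main}
Let $\lambda=\nu_1+\cdots+\nu_k$, and choose measurable densities $f_i=d\nu_i/d\lambda$ with values in $[0,1]$. For each set $T$ of three players and each $\omega\in\cake$, run Mechanism~\ref{mech:auction} on the bids $f_i(\omega)$, $i\in T$. Denote the quantities and payments by $q_i^T(\omega)$ and $p_i^T(\omega)$, and set
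\[
y_i^T(\omega)=q_i^T(\omega)-\int p_i^T\,d\lambda,\qquad
x_i=\frac1k\Biggl(1+\binom{k-1}2^{-1}\sum_{T\ni i}y_i^T\Biggr).
\]
Partition the cake by applying Lemma~\ref{lem:round} to $x$ and $\nu_1,\ldots,\nu_k$.
\end{mechanism}

The functions $q_i^T$ and $p_i^T$ are bounded and measurable. The next three propositions concern $x$ alone, and do not use non-atomicity.

\begin{proposition}\label{prop:feasible}
The tuple $x$ is a fractional division.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:auction}(a), $\sum_{i\in T}y_i^T=0$ for each $T$, so $\sum_ix_i=1$. Since $u_i\ge0$, we have $p_i^T\le f_iq_i^T\le f_i/2$, and hence $\int p_i^T\,d\lambda\le1/2$. Therefore $y_i^T\ge-1$ and $x_i\ge0$.
\end{proof}

\begin{proposition}\label{prop:truth}
Given the other declarations, declaring $\mu_i$ maximizes $\int x_i\,d\mu_i$.
\end{proposition}

\begin{proof}
For probability measures $\mu,\nu,\nu'$ define
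\[
W(\mu;\nu,\nu')=\int U\Bigl(\frac{d\mu}{d\rho};\frac{d\nu}{d\rho},\frac{d\nu'}{d\rho}\Bigr)\,d\rho,
\]
where $\rho$ is a finite measure dominating all three. By the homogeneity of $U$, the choice of $\rho$ is immaterial. We claim that for $T=\{i,j,j'\}$ and every probability measure $\mu$,
\begin{equation}\label{eq:W}
\int y_i^T\,d\mu\le W(\mu;\nu_j,\nu_{j'}),\qquad\text{with equality if }\mu=\nu_i .
\end{equation}
Write the Lebesgue decomposition $\mu=f\lambda+\mu^\perp$. By parts (a) and (b) of Proposition~\ref{prop:auction},
\begin{align*}
\int y_i^T\,d\mu&=\int(fq_i^T-p_i^T)\,d\lambda+\int q_i^T\,d\mu^\perp\\
&\le\int U(f;f_j,f_{j'})\,d\lambda+a(1)\,\mu^\perp(\cake).
\end{align*}
Since $U(1;0,0)=a(1)$, the last expression is $W(\mu;\nu_j,\nu_{j'})$, computed with $\rho=\lambda+\mu^\perp$. If $\mu=\nu_i$ then $f=f_i$ and $\mu^\perp=0$, so equality holds. This proves \eqref{eq:W}.

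Now take $\mu=\mu_i$. The bound in \eqref{eq:W} does not depend on $i$'s declaration, and the truth attains it for all $T\ni i$ simultaneously.
\end{proof}

\begin{proposition}\label{prop:fair}
For all $i$ and all $j\ne i$,
\[
\int x_i\,d\nu_i\ge\frac1k+\frac1{k(k-1)}\sum_{j'\ne i}g(d_{ij'}),\qquad
\int(x_i-x_j)\,d\nu_i\ge\frac{2\,g(d_{ij})}{k(k-1)} .
\]
\end{proposition}

\begin{proof}
By Jensen's inequality for the probability measure $\nu_i$,
\[
\int P(f_i,f_j)\,d\lambda=\int g\bigl((1-f_j/f_i)_+\bigr)\,d\nu_i
\ge g\Bigl(\int(f_i-f_j)_+\,d\lambda\Bigr)=g(d_{ij}).
\]
Integrating Proposition~\ref{prop:auction}(c) against $\lambda$ thus shows that, whenever $i,j\in T$,
\begin{equation}\label{eq:triple}
\int y_i^T\,d\nu_i\ge g(d_{ij}),\qquad\int(y_i^T-y_j^T)\,d\nu_i\ge g(d_{ij}).
\end{equation}
In particular $\int y_i^T\,d\nu_i\ge\frac12(g(d_{ij})+g(d_{ij'}))$ for $T=\{i,j,j'\}$. Each opponent of $i$ lies in $k-2$ of the triples containing $i$. Summing over these triples and dividing by $k\binom{k-1}2$ gives the first inequality.

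For the second, each of the $k-2$ triples containing both $i$ and $j$ contributes at least $g(d_{ij})$ to $k\binom{k-1}2\int(x_i-x_j)\,d\nu_i$, by \eqref{eq:triple}. The remaining terms pair off, $\{i,s,s'\}$ with $\{j,s,s'\}$ for $s,s'\notin\{i,j\}$. Each such pair contributes a nonnegative amount, because by \eqref{eq:W}
\[
\int y_j^{\{j,s,s'\}}\,d\nu_i\le W(\nu_i;\nu_s,\nu_{s'})=\int y_i^{\{i,s,s'\}}\,d\nu_i .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Mechanism~\ref{mech:main} is well defined by Proposition~\ref{prop:feasible}. It is truthful by Proposition~\ref{prop:truth} and Lemma~\ref{lem:round}(ii). The remaining claims follow from Proposition~\ref{prop:fair} and Lemma~\ref{lem:round}(i).
\end{proof}

A truthful player bears no risk, so by Jensen's inequality the truth remains optimal for risk averse players. If $g$ is positive on $(0,1]$ and the declared measures are not all equal, then every player differs from someone, and so every outcome is super-fair.

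We next compare the surplus with the best possible one,
\[
\sigma=\sup_{B_1,\ldots,B_k}\ \min_i\mu_i(B_i)-\frac1k,
\]
where the supremum is over all measurable partitions.

\begin{corollary}\label{cor:sigma}
Let $k\ge3$ and let $g\not\equiv0$ be a gauge.
\begin{enumerate}
\item[(a)] If $I(g)<\infty$, there is a truthful mechanism for non-atomic measures under which truthful players always receive an envy-free partition with
\[
\mu_i(C_i)\ge\frac1k+\frac{g(\sigma)}{10\,k\,I(g)}\qquad\text{for all }i.
\]
\item[(b)] If $I(g)=\infty$ and $\gamma>0$, no truthful mechanism on $[0,1)$ achieves $\E[\mu_i(C_i)]\ge1/k+\gamma\,g(\sigma)$ for all players and profiles.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For any partition and any $i$,
\[
\sum_j\Bigl(\mu_j(B_j)-\frac1k\Bigr)=\sum_j\bigl(\mu_j(B_j)-\mu_i(B_j)\bigr)\le\sum_{j\ne i}d_{ij}.
\]
So the average of $d_{ij}$ over $j\ne i$ is at least $\sigma$, and by convexity the average of $g(d_{ij})$ is at least $g(\sigma)$. Apply Theorem~\ref{thm:main} to $g/(10I(g))$.

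(b) Consider the profiles used for \eqref{eq:revenue}. Give player 1 an interval of length $(1-t/2)/k$ in the left half, and split the rest equally among the others. Player 1 gets $(1-t/2)(1+2t)/k\ge(1+t)/k$, and each other player gets $1/k+t/(2k(k-1))$. Hence $\sigma\ge t/(2k^2)$. A mechanism as described would have $R(t)\ge\gamma\,g(t/(2k^2))$, and \eqref{eq:revenue} would then give $I(g)<\infty$.
\end{proof}

For example, $g(t)=t/\ln^{1+\epsilon}(e/t)$ is a gauge for every $\epsilon\ge0$. It has $I(g)=1+1/\epsilon$ when $\epsilon>0$, and $I(g)=\infty$ when $\epsilon=0$. Taking $\epsilon=1$ gives the bound in the abstract.

\subsubsection{Two players}
Without a third player, a nearly linear surplus is impossible. The proof is in the spirit of the reduction of bilateral trade to posted prices by Hagerty and Rogerson~\cite{HR}.

\begin{theorem}\label{thm:two}
Let $k=2$. If a truthful mechanism on $[0,1)$, possibly discarding cake, is $g$-fair in expectation for a gauge $g$, then $g(s)\le2s^2$ for all $s$. Conversely, for $g(s)=s^2$ there is a truthful mechanism for non-atomic measures whose every outcome is a $g$-fair partition.
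\end{theorem}

\begin{proof}
At the profile $(\pi_v,\pi_w)$ with $v\ge w$, let $V_1,V_2$ be the expected surpluses, and put
\[
Q_1(v,w)=\E[\alpha(C_1)-\beta(C_1)],\qquad Q_2(v,w)=\E[\beta(C_2)-\alpha(C_2)].
\]
Both surpluses vanish when $v=w$. By the envelope property $Q_1$ is nondecreasing in $v$, $Q_2$ is nonincreasing in $w$, and
\begin{equation}\label{eq:env}
V_1=\int_w^vQ_1(t,w)\,dt,\qquad V_2=\int_w^vQ_2(v,t)\,dt .
\end{equation}
The two pieces have total measure at most one under each of $\pi_w$ and $\pi_v$. With $g$-fairness, this gives
\begin{equation}\label{eq:feas}
g(v-w)\le V_1+V_2\le(v-w)\min(Q_1,Q_2).
\end{equation}

For $0<s\le1$ let $\kappa(s)\in[0,1]$ be the infimum of $\min(Q_1,Q_2)$ over profiles with $v-w=s$. It is nondecreasing, since for $v-w\ge s$ we have $Q_1(v,w)\ge Q_1(w+s,w)$ and $Q_2(v,w)\ge Q_2(v,v-s)$. Let $K(s)=\int_0^s\kappa$. By \eqref{eq:env} both surpluses are at least $K(v-w)$, so \eqref{eq:feas} yields
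\[
s\kappa(s)\ge2K(s),\qquad s\kappa(s)\ge g(s).
\]
The first inequality shows that $K(s)/s^2$ is nondecreasing, and that $K(1)\le1/2$. Hence $K(s)\le s^2/2$. For $s\le1/2$ we get $g(s)\le s\kappa(s)\le K(2s)\le2s^2$, and for $s>1/2$ we get $g(s)\le s\le2s^2$.

For the converse let $d=d_{12}$, and use a Hahn decomposition to choose $A$ with $\nu_1(A)-\nu_2(A)=d$. Put
\[
\theta=\tfrac12(\nu_1(A)+\nu_2(A)),\qquad x_1=\tfrac12+d\,(1_A-\theta),\qquad x_2=1-x_1 .
\]
This is a fractional division, because $d/2\le\theta\le1-d/2$ and $d(1-d/2)\le1/2$. With $D=d(\mu_1,\nu_2)$,
\[
\int x_1\,d\mu_1-\frac12=d\,\bigl(\mu_1(A)-\nu_2(A)\bigr)-\frac{d^2}2\le dD-\frac{d^2}2\le\frac{D^2}2,
\]
with equality throughout if $\nu_1=\mu_1$. The same holds for player 2, using the complement of $A$. Now apply Lemma~\ref{lem:round}.
\end{proof}

The bound $g(s)\le2s^2$ persists for larger $k$ if the mechanism gives each pair of players an equal uniform share of the cake and divides every share by one truthful two-player rule, as competitive scoring rules do. Indeed, $g$-fairness at $(\pi_v,\pi_w,\ldots,\pi_w)$ forces that rule to satisfy $V_1,V_2\ge g(v-w)/2$, which is all the proof uses.

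\section{Indivisible Goods}
Now let $\cake$ consist of $n$ goods, and let the players have additive nonnegative utilities, normalized to be probability measures. We replace Lemma~\ref{lem:round} by the rounding of Shmoys and Tardos~\cite{ST}; see also Budish et al.~\cite{BCKM}.

\begin{mechanism}\label{mech:discrete}
Compute $x$ as in Mechanism~\ref{mech:main}. For each player $i$, go through the goods $\omega$ in decreasing order of declared value and pour the amounts $x_i(\omega)$ into slots of capacity one, filling each slot before opening the next. This defines a fractional matching between goods and slots. Since the bipartite matching polytope is integral, it is the mean of a random matching. Draw this matching, and give each good to the owner of its slot.
\end{mechanism}

\begin{theorem}\label{thm:discrete}
Let $k\ge3$ and let $g$ be a gauge with $I(g)\le1/10$. Mechanism~\ref{mech:discrete} is truthful, allocates all the goods, and satisfies \eqref{eq:gfair} and \eqref{eq:envy} in expectation. In every outcome and for all $i$,
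\[
\nu_i(C_i)\ge\frac1k+\frac1{k(k-1)}\sum_{j\ne i}g(d_{ij})-\max_{\omega}\nu_i(\{\omega\}).
\]
\end{theorem}

\begin{proof}
Player $i$ receives $\omega$ with probability $x_i(\omega)$, so Propositions~\ref{prop:truth} and~\ref{prop:fair} give truthfulness and the bounds in expectation. The fractional matching saturates every good, and every slot except possibly each player's last. Every matching in the support therefore covers these vertices. A good that $i$ receives in a slot other than her last is worth at least the entire fractional content of her next slot. Thus $\nu_i(C_i)$ is at least $\int x_i\,d\nu_i$ minus the value of the content of her first slot, and the latter is at most $\max_\omega\nu_i(\{\omega\})$.
\end{proof}

In the model of~\cite{MT}, where utilities before normalization lie in $\{1,\ldots,M\}$, the rounding loss is at most $M/n$. Every outcome is then super-fair as soon as $n\sum_{j\ne i}g(d_{ij})>Mk(k-1)$ for all $i$.

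\appendix
\section{Realizing a fractional division without risk}\label{app:round}
We use Lyapunov's theorem~\cite{Lyapunov} in the following form. If $\lambda$ is a finite non-atomic measure and $F:\cake\to\R^N$ is integrable, then some measurable set $A$ satisfies $\int_AF\,d\lambda=\frac12\int F\,d\lambda$. The argument is a continuous analogue of dependent rounding~\cite{GKPS}.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The measure $\lambda=\sum_j\nu_j$ is non-atomic. Let $\xi_0,\xi_1,\ldots$ be independent uniform signs, and let $e_1,\ldots,e_k$ be the standard basis of $\R^k$. We construct fractional divisions $x^0=x,x^1,\ldots$, with $x^t$ determined by $\xi_0,\ldots,\xi_{t-1}$.

If $x^t(\omega)$ has at least two positive coordinates, let $i<i'$ be the first two and put
\[
\Delta^t(\omega)=\min\bigl(x^t_i(\omega),x^t_{i'}(\omega)\bigr)\,(e_i-e_{i'}).
\]
Otherwise put $\Delta^t(\omega)=0$. For each of the finitely many values of $(\xi_0,\ldots,\xi_{t-1})$, apply Lyapunov's theorem to $F=(\Delta^t\,d\nu_j/d\lambda)_{j\le k}$. This gives a set $A_t$ with $\int_{A_t}\Delta^t\,d\nu_j=\frac12\int\Delta^t\,d\nu_j$ for all $j$. Let
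\[
x^{t+1}=x^t+\xi_t\,(2\cdot1_{A_t}-1)\,\Delta^t .
\]
This is again a fractional division, jointly measurable in $\omega$ and the signs. By the choice of $A_t$, for every sequence of signs,
\begin{equation}\label{eq:invariant}
\int x_i^t\,d\nu_j=\int x_i\,d\nu_j\qquad\text{for all }i,j,t.
\end{equation}

Fix $\omega$. The sequence $x^t(\omega)$ is a bounded martingale. Its support never grows, and as long as the support has two or more elements, it shrinks at the next step with conditional probability at least $1/2$. So almost surely $x^t(\omega)$ reaches a basis vector and stays there. By bounded convergence, that vector is $e_i$ with probability $x_i(\omega)$.

Let $C_i$ be the set of points that reach $e_i$, and add to $C_1$ the set $Z$ of points that never reach a basis vector. Then every $\omega$ lies in $C_i$ with probability $x_i(\omega)$, and Fubini's theorem gives (ii). It also gives $\lambda(Z)=0$ almost surely. On that event, dominated convergence in \eqref{eq:invariant} gives (i). On the complementary null event, output instead the partition produced by one fixed sign sequence with $\lambda(Z)=0$. Then (i) holds in every outcome, and (ii) is unaffected.
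\end{proof}

\end{document}
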